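# Feature learning from isotropic images: ICA provably learns localised, oriented filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) of natural images yields localised, oriented, band-pass filters, much like the first layer of a convolutional network. We prove that this happens in the dead leaves model, where black and white discs occlude each other at random. The model has no planted filter and no preferred position or orientation. In dimension $d$, the largest kurtosis of a projection is of order $d^{3/4}$, and each of the first $o(d)$ ICA filters concentrates on a single oriented wave packet, about one pixel wide and $d^{1/4}$ pixels long. The optimal filter for the $\log\cosh$ contrast has the same structure. Kurtosis maximisation finds these filters from $d^{5/4}$ images and overfits with fewer, up to logarithmic factors. Finally, we solve the dynamics of FastICA, started from a small generic kernel, for any fixed number of steps on one set of $d^{5/4}$ images. Each step cubes the response of the filter to straight edges, which drives it towards an explicit, universal edge detector with Gaussian orientation tuning.

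## 1 Introduction

Very different learning procedures extract the same features from natural images. Convolutional networks [1], sparse coding [2] and ICA [3] all produce *Gabor-like* filters, which are localised in space and tuned to one orientation and one band of frequencies. ICA is the simplest of the three: it looks for the least Gaussian projections of whitened inputs.

Ricci, Bardone and Goldt [4] therefore proposed ICA as a model of feature learning. For inputs with one planted non-Gaussian direction, they showed that a single step of FastICA needs $d^4$ samples, while on ImageNet they saw learning set in between $d$ and $d^2$ samples. A planted model cannot explain the shape of the features, because the spike is arbitrary. They closed with the challenge of finding a synthetic model from which localised, oriented filters can be learnt.

Earlier work explains parts of this picture. Localisation emerges from translation-invariant non-Gaussian inputs [5], and effective equations describe its onset [6], but these analyses do not derive orientation. Saito [7] computed the kurtosis-maximising basis of a process of isolated spikes, which is the pixel basis. The translation-invariant model of [8] plants its signal in a Fourier mode. Closest to our conclusion, Donoho and Flesia [9] argued that the independent components of images should resemble ridgelets and curvelets, since curvelets approximate curved edges almost optimally [10]. An approximation theorem shows that one system of filters is good. It does not identify the optimisers of the ICA objective among all filters.

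We identify them for the dead leaves model [11], a standard surrogate for natural images [12, 13]. To our knowledge, this is the first proof that ICA produces localised, oriented filters from an isotropic image model. Our results are the following.

- The first $o(d)$ kurtosis maximisers are Gabor-like, as are all local maximisers of comparable kurtosis and the optimiser of the $\log\cosh$ contrast (Sections 3.1 and 3.2).
- The sample complexity of kurtosis maximisation is $d^{5/4}$, up to logarithmic factors (Section 3.3).
- With $d^{5/4}$ samples, FastICA turns almost every small kernel of a natural family into the same oriented edge detector (Section 3.4).

The main difficulty is that there is no spike, and hence no overlap to serve as an order parameter. We use instead that the response of a filter to a disc, as a function of centre and radius, approximately solves the wave equation. Maximising kurtosis becomes the problem of extremising an $L^2\to L^4$ wave estimate. We treat it with classical bilinear estimates [14] and concentration-compactness arguments [15, 16], after showing that occlusion only changes a constant.

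## 2 Setup

### 2.1 The dead leaves model

Images live on the torus $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$. Fix a smooth probability density $\rho$ with compact support in $(0,1)$. The *leaves* $B_1,B_2,\dots$ are open discs with uniform centres $q_i$, radii $r_i\sim\rho$ and uniform colours $a_i\in\{\pm1\}$, all independent. Each point shows the first leaf that covers it:
$$X(x)=a_{\min\{i\,:\,x\in B_i\}}.$$

We observe $X$ at resolution $\lambda$. Filters belong to the space $\mathcal H$ of real trigonometric polynomials
$$w(x)=\sum_{k\in\mathbb Z^2,\ 0<|k|\le\lambda}\hat w(k)e^{ik\cdot x},\qquad \|w\|^2=\sum_k|\hat w(k)|^2 .$$
Its dimension is $d\sim\pi\lambda^2$, and a pixel has size $1/\lambda$. All limits are for $\lambda\to\infty$.

The covariance of $X$ is diagonal in the Fourier basis, so its principal components are plane waves. Let $S(k)=\mathbb E|\int Xe^{ik\cdot x}dx|^2$. The *whitened version* $f$ of $w$ is defined by $\hat f=\sqrt S\,\hat w$, and the response of the filter is
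$$s_f:=\int_{\mathbb T}wX=\sum_k\hat f(k)y_k=:\langle f,Y\rangle,\qquad y_k=S(k)^{-1/2}\int_{\mathbb T} Xe^{ik\cdot x}dx .$$
The whitened image $Y\in\mathcal H$ has identity covariance. As in [4], we whiten with the population covariance.

### 2.2 ICA and FastICA

Write $\mathbb E_n$ for the average over $n$ independent images, where $n$ is at most polynomial in $d$. The population and empirical kurtosis of a unit vector $f$ are
$$\Phi(f)=\mathbb E\,s_f^4,\qquad \Phi_n(f)=\mathbb E_n\,s_f^4 .$$
The $j$th *ICA component* is any maximiser of the kurtosis among unit vectors orthogonal to the previous $j-1$ components. For this contrast, the FastICA iteration [17] is
$$\tilde f_{t+1}=\mathbb E_n[Ys_{f_t}^3]-3\,\mathbb E_n[s_{f_t}^2]\,f_t,\qquad f_{t+1}=\tilde f_{t+1}/\|\tilde f_{t+1}\|. \tag{1}$$

### 2.3 Gabor-like filters

**Definition.** A family of filters is *Gabor-like* if for every $\varepsilon>0$ there is $R$ with the following property. For all large $\lambda$, each member has a centre $p\in\mathbb T$ and a unit vector $e$ such that both $w$ and $f$ have at least a fraction $1-\varepsilon$ of their squared norm in the rectangle
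$$|(x-p)\cdot e|\le R\lambda^{-1},\qquad |(x-p)\cdot e^\perp|\le R\lambda^{-1/2},$$
and at least a fraction $1-\varepsilon$ on the frequencies
$$|k\cdot e|\ge\lambda/R,\qquad |k\cdot e^\perp|\le R\lambda^{1/2}.$$

Such filters are localised and band-pass, with orientation bandwidth of order $d^{-1/4}$. The definition does not require an exactly Gaussian envelope.

## 3 Theoretical results

### 3.1 Population loss: the emergence of orientation

**Theorem 1 (Kurtosis maximisers).** There is $K=K(\rho)\in(0,\infty)$ such that:

1. $\max_{\|f\|=1}\Phi(f)=(K+o(1))\lambda^{3/2}$.
2. If $m=o(d)$, the first $m$ ICA components all have kurtosis $(K+o(1))\lambda^{3/2}$ and form a Gabor-like family.
3. For every $\delta>0$, the local maximisers of $\Phi$ on the sphere with $\Phi\ge\delta\lambda^{3/2}$ form a Gabor-like family.

*Key elements of the proof* (Appendix B). A filter of width $1/\lambda$ and length $\ell$ is aligned with an edge with probability about $1/(\lambda^2\ell)$, so its kurtosis is about $\lambda^2\ell$. Elongation pays until the edge curves out of the filter, at $\ell=\lambda^{-1/2}$. This wave packet is known in harmonic analysis as the Knapp example. To exclude every other shape, we show that frequencies at an angle much larger than $\lambda^{-1/2}$ barely interact, so a filter of high kurtosis must contain a wave packet. The kurtosis is asymptotically additive between this packet and the rest of the filter, which makes any proper mixture of the two a saddle.

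### 3.2 Sparsity contrasts

In practice one often minimises $\mathbb E\,G(s_f)$ for a contrast $G$ that grows only linearly.

**Theorem 2 (Sparsest projections).** Let $G(s)=|s|$, or $G(s)=a^{-1}\log\cosh(as)$ with $a>0$. Then $\min_{\|f\|=1}\mathbb E\,G(s_f)\asymp\lambda^{-3/4}$, and the minimisers form a Gabor-like family. If $n\gg d^{7/4}$, the minimisers of $\mathbb E_nG(s_f)$ lie in a fixed Gabor-like family with probability tending to one.

The proof is in Appendix C.

### 3.3 Finite samples: a threshold at $d^{5/4}$

**Theorem 3 (Sample complexity).** The following hold with probability tending to one.

1. If $n\gg d^{5/4}\log^9d$, all statements of Theorem 1 hold for $\Phi_n$.
2. If $1\ll n\ll d^{5/4}/\log^4d$, every maximiser $f$ of $\Phi_n$ has $\Phi_n(f)\gg\lambda^{3/2}$ but $\Phi(f)=o(\lambda^{3/2})$. For each fixed $R$, its squared norm on the frequencies $|k\cdot e^\perp|\le R\lambda^{1/2}$ tends to zero uniformly in $e$.

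*Key elements of the proof* (Appendix D). A filter equal to one whitened training image has empirical kurtosis about $d^2/n$. This is the overlearning effect described in [18]. It competes with the kurtosis $d^{3/4}$ of a wave packet, and the two balance at $n=d^{5/4}$.

### 3.4 The dynamics of FastICA

For a kernel $W$ on $\mathbb R^2$ with zero integral, define its *edge response*
$$g(\theta,b)=\int_{x\cdot e_\theta<b}W(x)\,dx,\qquad e_\theta=(\cos\theta,\sin\theta).$$
It determines $W$, since $\partial_bg$ is the Radon transform of $W$.

Put $\mu=\lambda/\log\lambda$. Let $[W]\in\mathcal H$ be the filter obtained by periodising $\mu^2W(\mu x)$ and discarding the frequencies above $\lambda$. It is about $\log\lambda$ pixels across. Let $\mathcal P$ be the space of kernels $P(x)e^{-|x|^2/2}$ with zero integral, where $P$ is a polynomial of degree at most $D_0$, for a fixed $D_0\ge2$.

**Theorem 4 (FastICA cubes the edge response).** Let $W_0\in\mathcal P\setminus\{0\}$ have edge response $g_0$, and let $W_t$ be the kernel with edge response $g_0^{\,3^t}$.

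1. Run (1) from $w_0=[W_0]$, whitened and normalised, using the same $n\ge d^{5/4}$ images at every step. For each fixed $t$, with probability tending to one, the filter $w_t$ corresponding to $f_t$ satisfies
$$\Big\|\frac{w_t}{\|w_t\|}-\frac{[W_t]}{\|[W_t]\|}\Big\|\le d^{-1/8}\,\mathrm{polylog}(d).$$
2. For Lebesgue-almost every $W_0\in\mathcal P$ there are a point $p$, a unit vector $e$, lengths $\ell_1,\ell_2>0$ and scalars $c_t$ such that, in $L^2(\mathbb R^2)$ as $t\to\infty$,
$$c_t\,W_t\big(p+3^{-t/2}\ell_1x_1e+\ell_2x_2e^\perp\big)\longrightarrow\Psi(x):=\int_0^\infty\omega^2e^{-\omega^2(1+x_2^2)/2}\sin(\omega x_1)\,d\omega .$$

The aspect ratio thus grows by a factor $\sqrt3$ per step, and the limiting shape depends neither on $W_0$ nor on $\rho$. Its Fourier transform is proportional to
$$\xi_1e^{-\xi_1^2/2}\;e^{-(\xi_2/\xi_1)^2/2},$$
an odd band-pass profile times a Gaussian tuning curve in the slope $\xi_2/\xi_1$.

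*Key elements of the proof* (Appendix E). The main term of (1) is the linear regression of $s_f^3$ on the image. Near a small filter, the image is usually constant or a straight edge. On such images $s_f^3$ is itself linear in the image, with edge response proportional to $g^3$. The shape $\Psi$ then follows from Laplace's method.

### 3.5 Discussion

The threshold $d^{5/4}$ lies in the window between $d$ and $d^2$ observed on ImageNet in [4]. It does not conflict with the $d^4$ bound of [4] or the $d^2$ computational barrier of [19]. Those concern features in arbitrary directions, whereas edges put non-Gaussian signal at every position and orientation.

Theorems 1–3 range over all filters, so both localisation and orientation come from the data. In Theorem 4 the initial kernel is already small, as in a convolutional layer, and FastICA supplies the sharp orientation tuning and the shape.

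## 4 Concluding perspectives

Occluding discs are enough to make ICA learn localised, oriented filters, and they do so at subquadratic sample complexity. Our dynamical result covers a fixed number of steps. We have not proved that FastICA continues to the maximisers of Theorem 1, which should take of order $\log d$ steps, nor have we analysed an initialisation that is uniform on the sphere. Bounded contrasts, other leaf shapes and supervised training also remain open.

## Appendix A. Properties of the model

Constants $C,c>0$ do not depend on $\lambda$. We write $\theta_k$ for the direction of $k$.

Let $T$ be the first index at which $B_1,\dots,B_T$ cover $\mathbb T$. For a set $I$ of at most two indices, define $T_I\ge T$ in the same way, ignoring the leaves in $I$. Then $T_I$ is independent of those leaves. Covering $\mathbb T$ by finitely many small squares shows that
$$\mathbb P(T_I\ge N)\le Ce^{-cN}. \tag{A.1}$$

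**Lemma A.1.** $S(k)>0$ for all $k\neq0$, and $S(k)=\sigma^2|k|^{-3}(1+O(|k|^{-1}))$ for some $\sigma>0$.

*Proof.* Independence of the colours gives $S(k)\ge\mathbb E|\int_{B_1}e^{ik\cdot x}dx|^2>0$.

Let $\gamma(|h|)=\mathbb E|B_1\cap(B_1+h)|$. The covariance $\mathbb EX(0)X(h)$ is the probability that the first leaf covering either point covers both. This equals $\Gamma(|h|)$, where $\Gamma=\gamma/(2\gamma(0)-\gamma)$.

We have $\gamma(t)=\int\rho(r)r^2A(t/r)\,dr$, where $A(u)$ is the overlap of two unit discs at distance $u$. This is smooth near $t=0$ because $A$ is smooth on $[0,2)$, and smooth for $t>0$ by the substitution $r=t/u$. Hence $\Gamma\in C^\infty[0,\infty)$ is supported in $[0,2)$, and $\Gamma'(0)<0$. In the Fourier transform of $\Gamma(|h|)$, the singularity $\Gamma'(0)|h|$ contributes $-2\pi\Gamma'(0)|k|^{-3}$ and the remainder contributes $O(|k|^{-4})$. ∎

Let $J_i(\theta)\in\{0,\pm2\}$ be the value of $X$ just inside $B_i$ minus its value just outside, at the point $q_i+r_ie_\theta$. It vanishes for $i>T$. It changes only at angles where $\partial B_i$ crosses some $\partial B_j$ with $j\le T$. Let $\mathcal A$ be the list of these crossing angles over all $i\le T$, so that $|\mathcal A|\le2T^2$.

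Let $\pi_0$ be the probability that a leaf covers a given point. For fixed $\theta$,
$$\mathbb P\big(|J_i(\theta)|=2\mid q_i,r_i\big)=\tfrac12(1-\pi_0)^{i-1}. \tag{A.2}$$
For a smooth vector field $V$, the divergence theorem gives
$$\int X\operatorname{div}V=\sum_ir_i\int_0^{2\pi}J_i(\theta)\,V(q_i+r_ie_\theta)\cdot e_\theta\,d\theta. \tag{A.3}$$

**Lemma A.2.** Put $c_0=\sqrt{2\pi}/\sigma$ and $\psi_j=r_j|k|-3\pi/4$. Then
$$y_k=c_0\sum_j\sqrt{r_j}\,e^{ik\cdot q_j}\big[J_j(\theta_k)e^{i\psi_j}+J_j(\theta_k+\pi)e^{-i\psi_j}\big]+O\Big(\frac T{|k|^{1/2}}+\sum_{\alpha\in\mathcal A}\frac1{1+|k|^{1/2}|\sin(\theta_k-\alpha)|}\Big).$$
In particular, $|y_k|\le CT^2$ and $\|Y\|^2\le CdT^4$.

*Proof.* Apply (A.3) to $V=-ik|k|^{-2}e^{ik\cdot x}$. With $t=r_j|k|$, leaf $j$ contributes
$$-\frac{ir_j}{|k|}\int_0^{2\pi} J_j(\theta_k+\theta)\cos\theta\,e^{it\cos\theta}d\theta .$$
On $|\theta|<\pi/2$, write $J_j(\theta_k+\theta)$ as the constant $J_j(\theta_k)$ plus one step for each discontinuity, extending away from $\theta=0$. For the constant, stationary phase gives
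$$\int_{-\pi/2}^{\pi/2}\cos\theta\,e^{it\cos\theta}d\theta=\sqrt{2\pi/t}\;e^{i(t-\pi/4)}+O(1/t).$$
For a step at $\beta\in(0,\pi/2)$, integration by parts beyond $\max(\beta,t^{-1/2})$ gives
$$\Big|\int_\beta^{\pi/2}\cos\theta\,e^{it\cos\theta}d\theta\Big|\le C\min\{t^{-1/2},(t\sin\beta)^{-1}\}.$$
Negative $\beta$ and the opposite half circle are treated in the same way. Divide by $\sqrt{S(k)}$ and use Lemma A.1. ∎

## Appendix B. Kurtosis maximisers

### B.1 Wave estimates

Define the half-wave
$$v_f(q,r)=\sum_{\lambda^{2/3}\le|k|\le\lambda}\hat f(k)\,e^{i(k\cdot q+r|k|-3\pi/4)} .$$
For an angular sector $\tau$, let $v_\tau$ and $f_\tau$ be the parts of $v_f$ and $f$ with frequencies in $\tau$. Norms of functions of $(q,r)$ refer to the law of one leaf.

**Lemma B.1.** Let $\gamma\ge\lambda^{-1/2}$. Let $\Omega$ be a set of pairs $(k,k')$ with lengths in $[\lambda^{2/3},\lambda]$ and angle at least $\gamma$. Put
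$$U=\sum_\Omega a_{kk'}\,e^{i((k+k')\cdot q+r(|k|+|k'|))},\qquad\text{where }\sum|a_{kk'}|^2\le1 .$$

(a) Suppose that for each $\xi$, all $k$ with $(k,\xi-k)\in\Omega$ lie in one sector of aperture $\delta\ge\lambda^{-1/2}$. Then $\|U\|_2^2\le C\lambda\delta/\gamma^2$.

(b) In all cases, $\|U\|_2^2\le C\lambda/\gamma$.

*Proof.* (a) Use Parseval in $q$, and Schur's test in $r$ with the rapid decay of $\hat\rho$. This gives
$$\|U\|_2^2\le C\sup_{\xi,t}\#\big\{k:(k,\xi-k)\in\Omega,\ \big||k|+|\xi-k|-t\big|\le1\big\}.$$
Surround these lattice points by disjoint discs of radius $1/2$. Moving within such a disc changes the directions of $k$ and $\xi-k$ by $O(\lambda^{-2/3})$. So the points $\zeta$ of these discs lie in a sector of aperture $2\delta$ and satisfy
$$|\zeta|\le2\lambda,\qquad\angle(\zeta,\xi-\zeta)\ge\gamma/2,\qquad\big||\zeta|+|\xi-\zeta|-t\big|\le2 .$$
Along a ray from the origin, $|\zeta|+|\xi-\zeta|$ is nondecreasing, with derivative $1-\cos\angle(\zeta,\xi-\zeta)$. Each ray therefore meets the discs in length at most $C/\gamma^2$, and their total area is at most $C\lambda\delta/\gamma^2$.

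(b) Split the angles into dyadic ranges $[\gamma',2\gamma')$. In such a range, $k$ is within angle $2\gamma'$ of $k+k'$, so (a) applies with $\delta=C\gamma'$. (When $\gamma'\ge1$, use the full circle.) Sum the norms, which are at most $C\sqrt{\lambda/\gamma'}$. ∎

Divide the plane into equal sectors $\tau$ of aperture $\gamma\in[\lambda^{-1/2},1]$, and expand $v_f^2=\sum v_\tau v_{\tau'}$. Part (b) controls the non-adjacent pairs. The products of equal or adjacent sectors have boundedly overlapping spectra in $q$, so their sum has squared norm at most $C\sum_\tau\|v_\tau\|_4^4$. For $\|f\|\le1$ we obtain
$$\|v_f\|_4^4\le\frac{C\lambda}\gamma+C\max_\tau\|v_\tau\|_\infty^2\le\frac{C\lambda}\gamma+C\lambda^2\gamma\max_\tau\|f_\tau\|^2. \tag{B.1}$$
In particular, $\|v_f\|_4^4\le C\lambda^{3/2}$.

### B.2 Removing occlusion

**Proposition B.2.** Let $Q(f)=\mathbb E[r^2(\operatorname{Re}v_f(q,r))^4]$ and $\kappa=8(2c_0)^4/\pi_0$. Uniformly in $\|f\|\le1$,
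$$\Phi(f)=\kappa Q(f)+o(\lambda^{3/2}).$$
In particular, $\Phi(f)\le C\lambda^{3/2}\|f\|^4$.

*Proof.* **Step 1: averaging over translations.** Suppose that random variables $\epsilon_k$ are multiplied by $e^{ik\cdot p}$ when all leaves are translated by $p$. Average over $p$, and use $\|\cdot\|_4^4\le\|\cdot\|_\infty^2\|\cdot\|_2^2$ and Cauchy–Schwarz:
$$\mathbb E\Big|\sum_k\hat f(k)\epsilon_k\Big|^4\le\max_k\mathbb E\Big[|\epsilon_k|^2\sum_{k'}|\epsilon_{k'}|^2\Big]. \tag{B.2}$$
Here $k,k'$ range over the spectrum of $f$. Taking $\epsilon_k=y_k$ shows that the frequencies below $\lambda^{2/3}$ have fourth moment $O(\lambda^{4/3})$. We discard them.

**Step 2: freezing the jumps.** Divide the plane into $M\sim\lambda^{1/3}$ equal sectors $\tau$ with central directions $\theta_\tau$, where $M$ is even. In the main term of Lemma A.2, replace $J_j$ on each sector by $J_j(\theta_\tau)$. This changes the value only when there is a crossing angle in that sector. The total error $\epsilon_k$ in $y_k$ therefore satisfies
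$$|\epsilon_k|^2\le CT^2\Big(M^{-2}+\sum_{\alpha\in\mathcal A}b(k,\alpha)\Big),\qquad b(k,\alpha)=(1+M|\sin(\theta_k-\alpha)|)^{-2}.$$
Summing over $k$ gives $\sum_k|\epsilon_k|^2\le CT^4\lambda^2/M$.

The crossing angles of two given leaves $i,j$ have a rotation-invariant law, so their expected contribution to $\sum_\alpha b(k,\alpha)$ is $O(1/M)$. Bound $T$ by the independent variable $T_{\{i,j\}}$ and sum over $i,j$ using (A.1). This gives $\mathbb E[T^4|\epsilon_k|^2]\le C/M$. By (B.2),
$$s_f=\sum_{i,\tau}z_{i\tau}+O_{L^4}(\lambda^{1/3}),\qquad z_{i\tau}=2c_0\sqrt{r_i}\,J_i(\theta_\tau)\operatorname{Re}v_\tau(q_i,r_i). \tag{B.3}$$

**Step 3: one term dominates.** Fix $\eta\in(0,1/4]$. Call the directions within $\pi\eta/M$ of a sector boundary the *gaps*, and suppose first that $\hat f$ vanishes there. For sectors at cyclic distance $j\ge1$, Lemma B.1(a) gives
$$\|v_\tau v_{\tau'}\|_2\le C_\eta\sqrt{\lambda M}\;j^{-1}\|f_\tau\|\,\|f_{\tau'}\|.$$
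Also $\sum_\tau\|v_\tau\|_2\le\sqrt M$.

Let $Z=\sum_{a\ne b}|z_az_b|$, where $a,b$ range over pairs $(i,\tau)$. Use the first bound for two terms from the same leaf, and independence with the second bound for two different leaves. Sum over leaves with (A.1), as in Step 2. We get
$$\|Z\|_2\le C_\eta\sqrt{\lambda M}\log M+CM=o(\lambda^{3/4}).$$
Let $\varrho$ be the sum of all $|z_a|$ except the largest. Then $\varrho^2\le Z$, so
$$\|\varrho\|_4=o(\lambda^{3/8}). \tag{B.4}$$

Both $|\sum z_a|$ and $(\sum z_a^4)^{1/4}$ are within $\varrho$ of $\max|z_a|$. By (B.3) and (A.2),
$$\Phi(f)^{1/4}=\Big(\kappa\sum_\tau\mathbb E\,r^2(\operatorname{Re}v_\tau)^4\Big)^{1/4}+o(\lambda^{3/8}).$$
The same argument for a single leaf shows that the right side is $(\kappa Q(f))^{1/4}+o(\lambda^{3/8})$.

**Step 4: the gaps.** For general $f$, rotate the sectors so that the gaps carry squared norm at most $\eta$. This is possible by averaging. Since $\Phi^{1/4}$ is a norm,
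$$\max\Phi^{1/4}\le C\lambda^{3/8}+\sqrt\eta\,\max\Phi^{1/4}.$$
Hence $\max\Phi\le C\lambda^{3/2}$. Removing the gaps thus changes $\Phi^{1/4}$ and $Q^{1/4}$ by at most $C\sqrt\eta\,\lambda^{3/8}$. Let $\eta\to0$. ∎

### B.3 Parabolic rescaling

A *frame* is a pair $(p,e)$, which may depend on $\lambda$. It defines an isometry $\mathcal I:\mathcal H\to L^2(\mathbb R^2)$ by
$$\mathcal If(\xi)=\lambda^{3/4}e^{ik\cdot p}\hat f(k),\qquad k\text{ the lattice point nearest to }\lambda\xi_1e+\lambda^{1/2}\xi_2e^\perp .$$
Weak limits of $\mathcal If$ lie in the space $\mathcal F$ of $L^2$ functions supported in $|\xi_1|\le1$ with $F(-\xi)=\overline{F(\xi)}$. Let $\mathcal D\subset\mathcal F$ be the dense subspace of smooth functions with compact support in $0<|\xi_1|<1$.

For $F\in\mathcal D$, the *packet* $\phi_F$ is the whitened version of the filter
$$\hat w(k)=\sigma^{-1}\lambda^{3/4}e^{-ik\cdot p}|\xi_1|^{3/2}F(\xi),\qquad \xi=(k\cdot e/\lambda,\ k\cdot e^\perp/\lambda^{1/2}).$$
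By Lemma A.1, $\mathcal I\phi_F\to F$. By density, every $F\in\mathcal F$ is the strong limit of some sequence $\mathcal I\phi$.

For $F\in\mathcal F$, define in the $L^2$ sense
$$\mathcal V_\pm F(z,r)=\int_{\pm\xi_1>0}F(\xi)\,e^{i(z\cdot\xi+r\xi_2^2/(2|\xi_1|)-3\pi/4)}d\xi .$$

**Lemma B.3.** For bounded sequences of filters:

(a) If $\mathcal If\to F$, then $\lambda^{-3/2}\Phi(f)\to\Phi_\infty(F)$, where $\Phi_\infty$ is continuous, independent of the frames, and positive on $\mathcal D\setminus\{0\}$.

(b) If $\mathcal I\phi$ converges strongly and $\mathcal Ih\rightharpoonup0$, then $\mathbb E\,s_\phi^js_h^{4-j}=o(\lambda^{3/2})$ for $j=1,2,3$.

(c) If $\Phi(f)\ge\delta\lambda^{3/2}$, then in suitable frames a subsequence of $\mathcal If$ has a nonzero weak limit.

(d) If $\mathcal If\to F\ne0$, the sequence is Gabor-like.

*Proof.* Fix $R$. Let $v_f^\pm$ be the part of $v_f$ with $|k\cdot e^\perp|\le\pm R\lambda^{-1/2}k\cdot e$. Put
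$$V^\pm_f(z,r)=\lambda^{-3/4}v^\pm_f\big(p\mp re+\lambda^{-1}z_1e+\lambda^{-1/2}z_2e^\perp,\,r\big)$$
on the rescaled fundamental square centred at $z=0$, and zero outside it. By Cauchy–Schwarz, $|V_f^\pm|\le C\sqrt R$. Moreover $|k|-|k\cdot e|\to\xi_2^2/(2|\xi_1|)$, and the relevant $\xi$ form a bounded set. So if $\mathcal If\rightharpoonup F$, then pointwise
$$V^\pm_f\to\mathcal V_\pm\big(F\,1_{|\xi_2|\le R|\xi_1|}\big). \tag{B.5}$$
This also holds when $r$ and $R$ converge instead of being fixed.

For a packet $\phi_F$ and large $R$, we have $v_{\phi_F}=v^+_{\phi_F}+v^-_{\phi_F}$, and Parseval shows that the $L^2$ norms in (B.5) converge. The convergence then holds in $L^2(\rho\,dz\,dr)$, and by boundedness also in $L^4$.

(a) For a packet, $\|v^+v^-\|_2^2\le C\lambda$ by Lemma B.1(b). Proposition B.2 then gives the limit
$$\Phi_\infty(F)=\frac\kappa{4\pi^2}\sum_\pm\iint(\operatorname{Re}\mathcal V_\pm F)^4\,r^2\rho(r)\,dz\,dr .$$
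It is positive for $F\ne0$, since a nonzero function with spectrum in a half-plane has nonzero real part. The bound $\Phi^{1/4}\le C\lambda^{3/8}\|\cdot\|$ extends the convergence to all of $\mathcal F$.

(b) By density we may take $\phi=\phi_F$. For large $R$, Lemma B.1(b) gives
$$\|v_\phi^\pm(v_h-v_h^\pm)\|_2^2\le C\lambda^{3/2}/R .$$
Also $V_h^\pm\to0$ pointwise and boundedly, while $V_\phi^\pm$ converges in $L^2$. Hence $\|v^\pm_\phi v^\pm_h\|_2^2=o(\lambda^{3/2})$. Letting $R\to\infty$, we get $\|v_\phi v_h\|_2^2=o(\lambda^{3/2})$.

By Cauchy–Schwarz and Proposition B.2, $\Phi(\phi+th)=\Phi(\phi)+t^4\Phi(h)+o(\lambda^{3/2})$ for each $t$. Compare coefficients.

(c) Use Proposition B.2 and (B.1) with $\gamma\sim2R\lambda^{-1/2}$ and $R$ large. They give a sector $\tau$ and a point $(q,r)$ with $|v_\tau(q,r)|\ge c\lambda^{3/4}$. Let $e$ be the central direction of $\tau$, and let $p=q+re$. Pass to a subsequence along which $r$ converges and $\mathcal If\rightharpoonup F$. Then (B.5) at $z=0$ shows that $F\ne0$.

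(d) Choose $F'\in\mathcal D$ close to $F$. By Poisson summation, the unwhitened filter of $\phi_{F'}$ is a multiple of the periodisation of a fixed Schwartz function, dilated to size $\lambda^{-1}\times\lambda^{-1/2}$. The same holds for $\phi_{F'}$ up to $o(1)$ in norm. Both have the required frequency support.

Now $\|f-\phi_{F'}\|\to\|F-F'\|$, and the unwhitened filters differ by at most $C\lambda^{3/2}\|f-\phi_{F'}\|$. The unwhitened packet has norm asymptotic to $\sigma^{-1}\lambda^{3/2}\||\xi_1|^{3/2}F'\|$. Both relative errors therefore vanish as $F'\to F$. ∎

Arguing by contradiction, a family is Gabor-like as soon as every sequence in it with $\lambda\to\infty$ has a Gabor-like subsequence. We may therefore pass to subsequences freely.

### B.4 Proof of Theorem 1

Call a sequence of unit filters $f$ *stable* if $\liminf\lambda^{-3/2}\Phi(f)>0$ and, for all sequences of unit vectors $g\perp f$,
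$$\mathbb E\,s_f^3s_g=o(\lambda^{3/2}),\qquad 3\,\mathbb E\,s_f^2s_g^2\le\Phi(f)+o(\lambda^{3/2}). \tag{B.6}$$
These are the first- and second-order conditions for a maximum of $t\mapsto\lambda^{-3/2}\Phi(f\cos t+g\sin t)$ at $t=0$, so local maximisers satisfy them. They also hold when $\Phi(f)=\max\Phi-o(\lambda^{3/2})$, because every limit of these trigonometric polynomials then has a maximum at $0$.

**Every stable sequence has a subsequence that converges strongly in suitable frames.** Take $F\neq0$ from Lemma B.3(c), and write $f=\phi+h$ with $\mathcal I\phi\to F$ and $\mathcal Ih\rightharpoonup0$. Suppose that $a=\|F\|^2<1$. Along a subsequence, let $A$ and $B$ be the limits of $\lambda^{-3/2}\Phi(\phi)$ and $\lambda^{-3/2}\Phi(h)$. By Lemma B.3(b), $\lambda^{-3/2}\Phi(f)\to A+B>0$.

The vector $g=(1-a)\phi-ah$ is asymptotically orthogonal to $f$, and $\|g\|^2\to a(1-a)$. The first condition in (B.6) gives $(1-a)A=aB$. The second gives
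$$3\big[(1-a)^2A+a^2B\big]\le a(1-a)(A+B).$$
By the first condition, the bracket equals $a(1-a)(A+B)>0$. This is a contradiction. So $\|F\|=1$, the convergence is strong, and the subsequence is Gabor-like by Lemma B.3(d). This proves part 3.

**Part 1.** Let $K=\sup_{\|F\|=1}\Phi_\infty(F)\in(0,\infty)$. Packets show that $\liminf\lambda^{-3/2}\max\Phi\ge K$. Maximisers are therefore stable, and their strong convergence along subsequences gives $\limsup\lambda^{-3/2}\max\Phi\le K$.

**Part 2.** Fix $F\in\mathcal D$ and draw the frame uniformly at random. For any unit vector $g$,
$$\mathbb E_{p,e}\langle\phi_F,g\rangle^2=\sum_k|\hat g(k)|^2\,\mathbb E_e|\hat\phi_F(k)|^2\le C_F\,\lambda^{-3/2}\lambda^{-1/2}.$$
So, for any subspace of dimension at most $m=o(d)$, some frame makes the projection of $\phi_F$ onto it $o(1)$. The maximum of $\Phi$ on the orthogonal complement is thus $(K-o(1))\lambda^{3/2}$, uniformly in the subspace. Every sequence chosen among the first $m$ components is therefore stable. ∎

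## Appendix C. Sparsity contrasts

Put $u_f=\lambda^{-3/4}s_f$ and $\nu=\lambda^{3/2}\mathbb P$. Then $\|u_f\|_{L^2(\nu)}=\|f\|$ and $\|u_f\|_{L^4(\nu)}\le C\|f\|$. For $\varepsilon\ge0$, let $H_\varepsilon(x)=(|x|-\varepsilon)_+$ and
$$L_\varepsilon(F)=\frac1{8\pi^2\pi_0}\sum_\pm\iint H_\varepsilon\big(4c_0\sqrt r\operatorname{Re}\mathcal V_\pm F\big)\rho(r)\,dz\,dr .$$
As $\varepsilon\downarrow0$, $L_\varepsilon$ increases to $L_0$, which is a norm that may take the value $\infty$. It is finite on $\mathcal D$.

**Lemma C.1.**

(a) If $\mathcal If\to F$ and $\varepsilon>0$, then $\int H_\varepsilon(u_f)\,d\nu\to L_\varepsilon(F)$.

(b) For $F\in\mathcal D$, $\lim_{\varepsilon\to0}\limsup_\lambda\int\min(|u_{\phi_F}|,\varepsilon)\,d\nu=0$. Hence $\int|u_{\phi_F}|\,d\nu\to L_0(F)$.

(c) If $L_0(F)<\infty$, there are $F'\in\mathcal D$ with $\|F-F'\|+L_0(F-F')$ arbitrarily small.

*Proof.* (a) Both sides are Lipschitz on bounded subsets of $L^2$, uniformly in $\lambda$, so we may take $f=\phi_F$. In (B.3), choose the sectors so that $\pm e$ are central directions. Then the packet avoids the gaps.

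The set where $|u_f|$ or $\lambda^{-3/4}\sum|z_a|$ exceeds $\varepsilon$ has bounded $\nu$-measure. By (B.3), (B.4) and Hölder's inequality on this set,
$$\int H_\varepsilon(u_f)\,d\nu=\sum_a\int H_\varepsilon(\lambda^{-3/4}z_a)\,d\nu+o(1).$$
Conclude with (A.2) and the $L^2$ convergence in (B.5).

(b) Measure angles from $e$. Write the unwhitened packet as $\partial_eA$, where $A$ is again a periodised and dilated Schwartz function, with $\|A\|_{L^1}\le C\lambda^{-1/4}$. By (A.3),
$$s_{\phi_F}=\sum_ir_i\int J_i(\theta)\cos\theta\,A(q_i+r_ie_\theta)\,d\theta .$$

Consider first the angles with $|\sin\theta|\ge R\lambda^{-1/2}$, for large $R$. On the spectrum of $A$, we have $|k\cdot e_\theta^\perp|\asymp\lambda|\sin\theta|$. Dividing by this smooth symbol gives $A_\theta$ with $\partial_{e_\theta^\perp}A_\theta=A\cos\theta$ and
$$\|A_\theta\|_{L^1}\le\frac{C\lambda^{-5/4}}{|\sin\theta|},\qquad\|\partial_\theta A_\theta\|_{L^1}\le\frac{C\lambda^{-5/4}}{\sin^2\theta}.$$
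We have
$$r\cos\theta\,A(q+re_\theta)=\frac d{d\theta}\big[A_\theta(q+re_\theta)\big]-(\partial_\theta A_\theta)(q+re_\theta).$$
Integrate this over the $O(T^2)$ arcs on which the $J_i$ are constant, and average over a common translation of the leaves. These angles contribute at most $C\lambda^{-3/4}/R$ in $L^1(\mathbb P)$.

For the remaining angles, restrict $A$ to a rectangle of size $R'\lambda^{-1}\times R'\lambda^{-1/2}$. For $R'$ large, this costs at most $\lambda^{-3/4}/R$ in $L^1(\mathbb P)$. What is left vanishes unless one of the remaining arcs meets the rectangle. Each such arc fits in a parallel rectangle of size $CR^2\lambda^{-1}\times CR\lambda^{-1/2}$, so this event has probability at most $C_R\lambda^{-3/2}$. Therefore $\int\min(|u_{\phi_F}|,\varepsilon)\,d\nu\le C/R+C_R\,\varepsilon$.

(c) For $\rho$-almost every $r$, the function $U_r=\operatorname{Re}\mathcal V_\pm F(\cdot,r)$ is integrable. Its Fourier transform is continuous and vanishes for $|\xi_1|\ge1$. It also vanishes on $\xi_1=0$: the transforms for two radii differ by the factor $e^{\pm i(r-r')\xi_2^2/(2\xi_1)}$, which has no limit as $\xi_1\to0$ when $\xi_2\neq0$.

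We now use the classical Wiener–Ditkin argument. Let $\chi$ be an even smooth cutoff equal to $1$ near $0$, and let $a\in\{0,\pm1\}$. Since $\int U_re^{-iaz_1}dz_1=0$ for almost every $z_2$, the multiplier $\chi((\xi_1-a)/\varepsilon)$ maps $U_r$ to a function of $L^1$ norm at most
$$\int|U_r(z)|\,\|\check\chi(\cdot-\varepsilon z_1)-\check\chi\|_{L^1}\,dz\longrightarrow0 .$$
The multiplier $\chi(\varepsilon\xi_2)$ is an approximate identity. These multipliers commute with $\mathcal V_\pm$. By dominated convergence in $r$, we may thus assume that $F$ has compact support in $0<|\xi_1|<1$.

On functions supported in a fixed compact subset of this region, the phase in $\mathcal V_\pm$ is smooth, so $L_0(F)\asymp\|\check F\|_{L^1}$. Mollifying $F$ now converges in both norms. ∎

**Proof of Theorem 2.** Let $G_\lambda(x)=\lambda^{-3/4}G(\lambda^{3/4}x)$. It is 1-Lipschitz, increasing in $|x|$, and satisfies
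$$|x|-o(1)\le G_\lambda(x)\le|x|,\qquad G_\lambda(tx)\ge t^2G_\lambda(x)\quad(0\le t\le1).$$
Let $f$ minimise $\int G_\lambda(u_f)\,d\nu=\lambda^{3/4}\mathbb E\,G(s_f)$ on the sphere, up to $o(1)$. By Lemma C.1(b) the minimum is bounded. Along a subsequence it tends to some $m_*$, and parts (b) and (c) give
$$L_0(F)\ge m_*\|F\|\qquad\text{for all }F\in\mathcal F. \tag{C.1}$$

For any fixed $b>0$ and large $\lambda$, we have $x^2\le Cb\,G_\lambda(x)+x^4/b^2$. Integrate this at $x=u_f$. Large $b$ gives $m_*>0$, which proves the order of the minimum. Small $b$ gives $\Phi(f)\ge c\lambda^{3/2}$.

By Lemma B.3(c), we can write $f=\phi+h$ with $\mathcal I\phi\to F\ne0$ and $\mathcal Ih\rightharpoonup0$. Suppose that $\mathcal I\psi$ converges strongly, and let $E=\{|u_\psi|>\varepsilon\}$. Then $\nu(E)$ is bounded, and Lemma B.3(b) gives
$$\int_E|u_h|\,d\nu\to0. \tag{C.2}$$
Taking $\psi=\phi$ shows that $L_\varepsilon(F)\le m_*$ for all $\varepsilon>0$. So $L_0(F)<\infty$.

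Fix $\eta>0$. Choose $F'\in\mathcal D$ with $\|F-F'\|+L_0(F-F')\le\eta$, and take $\psi=\phi_{F'}$. By Lemma C.1(b), we can choose $\varepsilon$ so that $\int_{E^c}|u_\psi|\,d\nu\le\eta+o(1)$.

Lemma C.1(a), applied to $\phi-\psi$ with an arbitrarily small threshold, gives $\int_E|u_{\phi-\psi}|\,d\nu\le\eta+o(1)$. By (C.2), the same bound holds for $u_{f-\psi}$. Splitting the integral over $E$ and $E^c$, we get
$$\int G_\lambda(u_f)\,d\nu\ge L_0(F')+\int G_\lambda(u_{f-\psi})\,d\nu-4\eta-o(1).$$
The last integral is at least $m_*\min(1,\|f-\psi\|^2)-o(1)$, and $\liminf\|f-\psi\|^2\ge1-\|F\|^2$. Using (C.1) and letting $\eta\to0$,
$$m_*\ge m_*\|F\|+m_*(1-\|F\|^2).$$
Since $0<\|F\|\le1$, this forces $\|F\|=1$. The convergence is strong, and Lemma B.3(d) applies.

Finally, symmetrisation and the contraction inequality for 1-Lipschitz functions vanishing at zero [20] give
$$\mathbb E\sup_{\|f\|=1}\big|\mathbb E_nG(s_f)-\mathbb E\,G(s_f)\big|\le4\sqrt{d/n}.$$
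For $n\gg d^{7/4}$ this is $o(\lambda^{-3/4})$. So, with probability tending to one, empirical minimisers are approximate minimisers in the above sense. ∎

## Appendix D. Finite samples

We use the matrix Bernstein inequality [21] in the following form. Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite matrices of size $D$, with $\|A_i\|\le b$ and $\|\mathbb EA_i\|\le1$. Then for $0<\varepsilon\le1$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iA_i-\mathbb EA_1\Big\|>\varepsilon\Big)\le2D\,e^{-n\varepsilon^2/(3b)} .$$

**Lemma D.1.** Let $j\in\{1,2\}$ and $\varepsilon=\varepsilon(d)\in(0,1]$. With probability tending to one, every training image has $T\le C\log d$, and all unit $f$ satisfy
$$\big|\mathbb E_ns_f^{2j}-\mathbb E\,s_f^{2j}\big|\le\varepsilon\,\mathbb E\,s_f^{2j}+\frac{Cd^j\log^{4j+1}d}{n\varepsilon}.$$

*Proof.* By (A.1) and Lemma A.2, truncating at $T\le C\log d$ changes no sample with probability tending to one, and changes the expectations by at most $1/n$. Let $Z=Y^{\otimes j}1_{T\le C\log d}$ and $\Sigma=\mathbb EZZ^\top$. Then $\|Z\|^2\le Cd^j\log^{4j}d$. Apply the inequality to
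$$(\Sigma+\beta)^{-1/2}ZZ^\top(\Sigma+\beta)^{-1/2},\qquad\beta=\frac{C'd^j\log^{4j+1}d}{n\varepsilon^2}.$$
It gives $\pm(\mathbb E_nZZ^\top-\Sigma)\preceq\varepsilon(\Sigma+\beta)$. Evaluate this at $f^{\otimes j}$. ∎

**Proof of Theorem 3.** *Positive result.* Let $\varepsilon\to0$ slowly in Lemma D.1. Then $\sup_{\|f\|=1}|\Phi_n-\Phi|=o(\lambda^{3/2})$, and by polarisation the same holds for mixed fourth moments. Local maximisers of $\Phi_n$ therefore satisfy (B.6). The first $o(d)$ empirical components have $\Phi=(K-o(1))\lambda^{3/2}$, because the subspace bound in B.4 is uniform. All conclusions follow from B.4.

*Negative result.* We have $\mathbb E\|Y\|^2=d$ and $\mathbb E\|Y\|^4\le Cd^2$. By the Paley–Zygmund inequality and $n\to\infty$, some training image has $\|Y\|^2\ge d/2$ with probability tending to one. A maximiser $f$ then has
$$\Phi_n(f)\ge d^2/(4n)\gg\lambda^{3/2}.$$
It satisfies $\mathbb E_n[Ys_f^3]=\Phi_n(f)f$. By Hölder's inequality, $\langle f,g\rangle^4\le\Phi_n(g)/\Phi_n(f)$ for every $g$.

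Let $g$ be a unit filter with spectrum in a strip $|k\cdot e^\perp|\le R\lambda^{1/2}$. It has at most $C_R\lambda^{3/2}$ frequencies, so $s_g^2\le C_R\lambda^{3/2}\log^4d$ on every training image. Lemma D.1 with $j=1$ and $\varepsilon=1$ now gives
$$\langle f,g\rangle^4\le C_R\,\frac{n\log^4d}{d^{5/4}}\Big(1+\frac{d\log^5d}n\Big)\longrightarrow0 .$$
This proves the statement about strips. Then (B.1) with $\gamma\sim R\lambda^{-1/2}$ and Proposition B.2 give $\Phi(f)\le(C/R+o(1))\lambda^{3/2}$ for every $R$. ∎

## Appendix E. FastICA

In this appendix, constants may depend on $W_0$ and, in E.1 and E.2, on $t$. The symbol $\lessapprox$ hides powers of $\log d$.

### E.1 Cubing the edge response

Let $\mathcal K$ be the set of functions
$$g(\theta,b)=P(\cos\theta,\sin\theta,b)\,e^{-Nb^2/2}\quad\text{with}\quad g(\theta+\pi,-b)=-g(\theta,b),$$
where $P$ is a real polynomial and $N\ge1$. It contains $g_0$ and is closed under cubing.

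By the Fourier slice theorem, the kernel $W_g$ with edge response $g\in\mathcal K$ is given by $\hat W_g(\omega e_\theta)=i\omega\hat g(\theta,\omega)$. Hence $|\partial^\alpha\hat W_g(\xi)|\le C_\alpha|\xi|^{1-|\alpha|}e^{-c|\xi|^2}$. A dyadic decomposition in $\xi$ gives
$$|W_g(x)|\le C(1+|x|)^{-3},\qquad\int W_g=0 .$$

Let $f_g$ be the whitened version of $[W_g]$, and let $U_g=s_{f_g}$. By Lemma A.1, $\|f_g\|^2\asymp\mu^{-1}$ when $g\neq0$. Since $\lambda/\mu=\log\lambda$, the discarded frequencies are negligible. Extending $X$ periodically,
$$U_g=\int_{\mathbb R^2}\mu^2W_g(\mu x)X(x)\,dx+O(\lambda^{-10}),\qquad|U_g|\le C .$$

**Lemma E.1.** For $g\in\mathcal K$, $\|U_g^3-4U_{g^3}\|_{L^2(\mathbb P)}\le C\mu^{-1}\log\mu$.

*Proof.* Let $D$ be the distance from the origin to the second nearest of the circles $\partial B_i$ with $i\le T$, capped at $1$. A union bound over pairs with (A.1) gives $\mathbb P(D\le s)\le Cs^2$. Therefore
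$$\mathbb E(1+\mu D)^{-2}\le C\mu^{-2}\log\mu .$$

On the ball $|x|<D$, we have $X=a+J1_B$, with $a=\pm1$, $J\in\{0,\pm2\}$ and $B$ a disc of radius at least $c$. Let $H=\{x\cdot e_\theta<b\}\supset B$ be the half-plane tangent to $B$ at the boundary point nearest the origin.

Let $y$ be the coordinate along $\partial H$. Within a fixed small distance of the origin, each slice of $H\setminus B$ at fixed $y$ has length $O(y^2)$. So
$$\int_{H\setminus B}\mu^2|W_g(\mu x)|\,dx\le\frac C\mu+C\int_{-1}^1\frac{\mu^2y^2\,dy}{(1+\mu|y|)^3}\le\frac{C\log\mu}\mu .$$
The region $|x|\ge D$ contributes $O((1+\mu D)^{-1})$. Thus
$$U_g=J\,g(\theta,\mu b)+O\big(\mu^{-1}\log\mu+(1+\mu D)^{-1}\big).$$
The same formula holds for $g^3$, with the same $J$, $\theta$ and $b$. Since $J^3=4J$, the claim follows. ∎

### E.2 Proof of Theorem 4, part 1

Let $f_t^\circ$ be $f_g/\|f_g\|$ for $g=g_0^{3^t}$, and write $s=s_{f_t^\circ}$. Then $|s|\le C\mu^{1/2}$. Since $Y$ is white, $\mathbb E[YU_{g^3}]=f_{g^3}$, and $\|\mathbb E[Y\zeta]\|\le\|\zeta\|_{L^2}$ for any random variable $\zeta$. Lemma E.1 therefore gives
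$$\mathbb E[Ys^3]=\Lambda f_{t+1}^\circ+O(\mu^{1/2}\log\mu),\qquad\Lambda\asymp\mu .$$

We show by induction that $\Delta=f_t-f_t^\circ$ satisfies $\|\Delta\|\lessapprox\lambda^{-1/4}$. This is trivial for $t=0$.

The filter $f_t^\circ$ is deterministic, and $s^6\le C\mu^2s^2$. By Lemma A.2 and (A.1),
$$\mathbb E\big\|\mathbb E_n[Ys^3]-\mathbb E[Ys^3]\big\|^2\le\frac{\mathbb E[\|Y\|^2s^6]}n\lessapprox\frac{d\mu^2}n\lessapprox\lambda^{3/2}.$$
By Markov's inequality, this sampling error is $\lessapprox\lambda^{3/4}$ with probability tending to one.

By Lemma D.1, all unit $h$ satisfy $\mathbb E_ns_h^2\le3$ and $\Phi_n(h)\lessapprox\lambda^{3/2}$. These bounds are uniform, so they apply to the data-dependent vector $\Delta$. Hölder's inequality gives
$$\big\|\mathbb E_n[Y(s_{f_t}^3-s^3)]\big\|\le C\sup_{\|h\|=1}\mathbb E_n\big[|s_h|(s^2|s_\Delta|+|s_\Delta|^3)\big]\lessapprox\mu\|\Delta\|+\lambda^{3/2}\|\Delta\|^3\lessapprox\lambda^{3/4}.$$

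The second term in (1) is $O(1)$. Hence $\|\tilde f_{t+1}-\Lambda f^\circ_{t+1}\|\lessapprox\lambda^{3/4}$, and normalising completes the induction.

Undoing the whitening multiplies the error by at most $C\lambda^{3/2}$, and maps $f_t^\circ$ to a positive multiple of $[W_t]$ with norm of order $\mu^{3/2}$. The relative error remains $\lessapprox\lambda^{-1/4}\asymp d^{-1/8}$. ∎

### E.3 Proof of Theorem 4, part 2

**The maximum of $g_0$ is generic.** Write $W_0=\sum_{1\le|\alpha|\le D_0}\zeta_\alpha\partial^\alpha e^{-|x|^2/2}$. Then $g_0=\zeta\cdot\Theta$, where
$$\Theta_\alpha(\theta,b)=\sqrt{2\pi}\;e_\theta^\alpha\,\partial_b^{|\alpha|-1}e^{-b^2/2}.$$
Both $e_\theta e^{-b^2/2}$ and $be^{-b^2/2}$ are linear functions of $\Theta$. So $\Theta$ is an injective immersion of $S^1\times\mathbb R$.

By Sard's theorem, $\zeta\cdot\Theta$ has only nondegenerate critical points for almost every $\zeta$. The convex function $\zeta\mapsto\max\zeta\cdot\Theta$ is differentiable almost everywhere, and the value of $\Theta$ at any maximiser is a subgradient. Hence, for almost every $\zeta$, the function $g_0$ has a unique and nondegenerate maximum. Rescale and rotate so that its value is $1$ and it lies at $\theta=0$. The value $-1$ is then attained only at $\theta=\pi$.

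**Coordinates.** Describe a kernel $W$ by $h(s,b)=\int_{x_1+sx_2<b}W$. Then $\hat W(\omega,s\omega)=i\omega\hat h(s,\omega)$, so
$$\|W\|_{L^2}^2=\frac1{4\pi^2}\iint|\omega|^3|\hat h|^2\,d\omega\,ds\le C\int\|\partial_bh(s,\cdot)\|_2\,\|\partial_b^2h(s,\cdot)\|_2\,ds. \tag{E.1}$$

Let $h_0$ describe $W_0$. Translating the kernel by $p$ replaces $b$ by $b+p_1+sp_2$. Choose $p_1$ to move the maximum to the origin, and $p_2$ to cancel the mixed second derivative there. For some $\ell_1,\ell_2>0$,
$$h_0(s,b)=1-\frac{b^2+\ell_2^2s^2}{2\ell_1^2}+O(|b|^3+|s|^3),$$
and $|h_0|$ is bounded away from $1$ outside any neighbourhood of the origin.

Let $N=3^t$. The kernel $W_t$ is described by $h_0^N$. Up to a scalar, the rescaled kernel in the theorem is described by
$$h_N(s,b)=h_0\Big(\frac{\ell_1s}{\ell_2\sqrt N},\frac{\ell_1b}{\sqrt N}\Big)^N .$$

**Laplace's method.** Split $h_0^N=\chi h_0^N+(1-\chi)h_0^N$, where $\chi$ is a smooth cutoff to a small neighbourhood of the origin.

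After rescaling, the first part and its first two $b$-derivatives converge pointwise to those of $e^{-(s^2+b^2)/2}$. They are dominated by a fixed Gaussian.

For the second part, we have $\|\partial_b^jh_0(s,\cdot)\|_2\le C(1+|s|)^{1/2-j}$ for $j=1,2$, and $|\partial_bh_0|\le C(1+|s|)^{-1}$. The right side of (E.1) for this part is thus at most $CN^3(1-c)^N$. Rescaling costs only a power of $N$.

By (E.1), the rescaled kernels converge in $L^2$ to the kernel described by $e^{-(s^2+b^2)/2}$. Its Fourier transform is
$$\sqrt{2\pi}\;i\xi_1\exp\Big(-\frac{\xi_1^2}2-\frac{\xi_2^2}{2\xi_1^2}\Big).$$
Inverting first in $\xi_2$ and then in $\xi_1$ gives $-\Psi/\pi$. ∎
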